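# Limits on the Size of the Rendezvous Region for Robots with Clearance and Connectivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ wheeled robots must meet at a setpoint while keeping the links of a spanning tree shorter than a sensing radius $R$. The robots may overlap inside a disk around the setpoint and must keep a clearance $\delta$ outside it. Kan et al. assume that this disk has radius larger than $R(N-1)$. For initial spacing $\sigma\in(\delta,R)$ and $\kappa=(\sigma/\delta)^2$, some deployments are shown to require radius at least $\frac{\sigma}{4}\sqrt N\,2^{-C\kappa}-R$ under every controller. If $\sigma\ge102\delta$, a centralized planner succeeds with radius $8\sigma N^{1/2+C/\kappa}2^{-c\kappa}+2R$, where $c,C>0$ are absolute constants. Thus, for fixed $R/\sigma$, a region independent of $N$ becomes possible when $\sigma/\delta$ reaches order $\sqrt{\log N}$. Continuous control from every admissible state is also considered. For fully actuated robots without link constraints, it is possible exactly when the radius exceeds $\delta/(2\sin(\pi/N))$. Otherwise, every navigation function has at least $2(N-1)!$ saddle points.

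## 1 Introduction

Rendezvous and collision avoidance are conflicting objectives, since robots that meet at a point cannot stay apart. In [1], Kan, Klotz, Pasiliao, Shea and Dixon resolve the conflict by waiving collision avoidance inside a disk of radius $R_r$ around the destination. A spanning tree of the sensing graph is to be preserved, and $R_r>R(N-1)$ is assumed. The disk is the part of the workspace in which safety is given up, so it is natural to ask how small it can be when the robots have positive size.

Connectivity-preserving rendezvous without a clearance requirement is studied in [2,3], and rearrangement of the spanning tree during motion is developed in [4]. In [5], point robots are brought arbitrarily close together without touching. However, these results do not determine the size of the region. A packing argument does not determine it either, because any number of robots may stack inside the region. Counting the links that must cross its boundary gives only a logarithmic bound, because bounded-degree trees have cutwidth $O(\log N)$.

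Related questions appear in other fields. Scaling laws for drawing a branched polymer into a pore or a hole are given in [6,7], but excluded volume acts inside the pore in [6] and is absent in [7]. Topological obstructions to global navigation are described in [10]. A sharp topological threshold for hard spheres in a box is obtained in [11], and point particles on graphs that may collide at designated vertices are considered in [12]. These works do not treat hard disks that may overlap in a prescribed region.

The smallest radius $R^*$ that works for every deployment with spacing $\sigma$ is estimated in this work. Up to $s$ links of the tree may be released, and $s=0$ is the requirement of [1]. With $n=N/(s+1)$ and $\kappa=(\sigma/\delta)^2$, the main result is

$$
\frac{\sigma}{4}\sqrt n\;2^{-C\kappa}-R\;\le\;R^*\;\le\;8\sigma\,n^{1/2+C/\kappa}\,2^{-c\kappa}+2R. \tag{1}
$$

The lower bound holds for all $\delta<\sigma<R$ and all controllers. The upper bound requires $\sigma\ge102\delta$ and uses centralized planning. The two bounds have the same form once $\kappa$ is at least of order $\sqrt{\log n}$. In particular, for fixed $\delta,\sigma,R$, the hypothesis of [1] cannot be weakened to $R_r=o(\sqrt N)$. For fixed $R/\sigma$, the threshold for a region of bounded size is $\sigma/\delta\asymp\sqrt{\log N}$.

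A second result concerns the set of measure zero that is excluded in [1]. A continuous law that converges from every admissible state needs $R_r>\delta/(2\sin(\pi/N))$. This is proved without link constraints, where it is sharp for fully actuated robots, and for a chain with $R\ge32\delta$. For this stronger objective, linear growth in $N$ cannot be avoided.

The lower bound in (1) combines the three-branch argument of Parsons [8] with a volume argument of the kind used for tree layouts in [9]. The planner borrows the heavy-child decomposition [13], a spatial version of random delays [14], and routing on a fine grid as in [15].

## 2 Problem Formulation

Consider $N\ge2$ robots in the plane with kinematics

$$
\dot p_i=v_i\,[\cos\theta_i\;\;\sin\theta_i]^T,\qquad \dot\theta_i=\omega_i,\qquad i=1,\dots,N. \tag{2}
$$

A robot can follow any polygonal path and reach any final orientation by turning in place, so only positions are specified below. The lower bounds use only the continuity of the motion.

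The destination is the origin. The rendezvous region is $\Omega_r=\{z:\|z\|<R_r\}$, and its complement is the collision-free region $\Omega_c$. Collision avoidance is quantified by a clearance $\delta>0$:

$$
\|p_i-p_j\|>\delta\quad\text{whenever } i\ne j \text{ and } p_i,p_j\in\Omega_c. \tag{3}
$$

Two robots are adjacent in the sensing graph if their distance is less than $R$. A *deployment* consists of initial positions and a tree that satisfy the following assumptions, where $\delta<\sigma<R$.

**Assumption 1.** The tree $\mathcal T$ is a spanning tree of the initial sensing graph, rooted at robot 1. Its edges are called links.

**Assumption 2.** The initial positions satisfy $\|p_i(0)-p_j(0)\|\ge\sigma$ for $i\ne j$.

**Definition 1.** For an integer $0\le s<N$, an *$s$-rendezvous* is a continuous motion in which (3) always holds, the sensing graph is always connected, all but at most $s$ links stay shorter than $R$ for all time, and $p_i(t)\to0$ for every $i$. The infimum of the radii $R_r$ for which every deployment admits an $s$-rendezvous is denoted by $R^*$.

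The following notation is used throughout:

$$
n=\frac{N}{s+1},\qquad \kappa=\frac{\sigma^2}{\delta^2},\qquad h=\lceil1500\kappa\rceil,\qquad k=\Big\lfloor\frac{\sigma}{51\delta}\Big\rfloor^2-2.
$$

If $\sigma\ge102\delta$, then $k\ge2$, and both $h$ and $k$ lie between absolute positive multiples of $\kappa$.

## 3 Control Design

Assume in this section that $\sigma\ge102\delta$. A reference motion is designed first, in which rigid parts of the formation pass through each other. The robots then follow it while avoiding collisions.

### 3.1 Reference Motion

Let

$$
L=\big\lceil 8\sigma\,n^{1/2+1/k}\,2^{-k/4}/R\big\rceil, \tag{4}
$$

and call the closed disk of radius $LR$ about the origin the *core*. The reference positions $y_i$ start at $x_i=p_i(0)/4$. The points $x_i$ are at least $\sigma/4$ apart, and linked points are less than $R/4$ apart.

A remaining tree $\mathcal T'$ is maintained, initially equal to $\mathcal T$. At the start of each pass, its robots form a translate of their points $x_i$, and all other robots are at the origin. Every robot counts as its own descendant and ancestor. The following pass is repeated until $\mathcal T'$ is empty.

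1. Choose as pivot $o$ a deepest robot with at least $n$ descendants in $\mathcal T'$, or the root if there is none. The subtrees rooted at the children of $o$ are called branches. Each has fewer than $n$ robots.
2. Translate $\mathcal T'$ until $y_o=0$. After the first pass, use $y_i=x_i-z(t)$, where $z(t)$ follows the path of $\mathcal T$, drawn on the points $x_j$, from the previous pivot to $o$.
3. Draw the branches to the origin one at a time, as described below.
4. Delete $o$ and its descendants from $\mathcal T'$. If $o$ is not the root, release the link to its parent.

To draw in a branch $\mathcal B$, measure depth from $o$. The *anchors* are $o$ and the robots of $\mathcal B$ whose depth is a multiple of $L$. For an anchor $w\ne o$, let $w^-$ be its ancestor $L$ levels above, and let $D_w$ be its set of descendants in $\mathcal B$. The anchors form a tree in which $w^-$ is the parent of $w$.

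Each anchor receives an offset $\xi_w$ with $\|\xi_w\|\le LR/12$ and $\xi_o=0$. The offsets are selected in Lemma 2. Put $c_w=\xi_w-x_w$.

The anchors are processed in depth-first preorder, and among siblings one with the largest $|D_w|$ is taken last. Processing $o$ involves no motion. To process $w\ne o$, all robots $i\in D_w$ are moved simultaneously, at constant velocities, through the displacements

$$
\min\{1,\;d(i,w)/L\}\,(c_w-c_{w^-}), \tag{5}
$$

where $d$ is the distance in $\mathcal T$. After the last anchor is processed, the positions of $\mathcal B$ are scaled down to the origin.

### 3.2 Control Development

Let $\eta=\sigma/24$, and call the points of $3\delta\mathbb Z^2$ *slots*. A closed disk of radius $\eta$ contains a square of side $\sqrt2\eta$, and hence at least $\lfloor\sqrt2\eta/(3\delta)\rfloor^2\ge k+2$ slots.

The formation is first scaled from $p_i(0)$ to $x_i$. Each robot then drives straight to a slot within $\eta$ of $x_i$. The reference motion is sampled, from start to finish, at times $t_0<\dots<t_M$ such that $\|y_i(t_l)-y_i(t_{l-1})\|<\eta$ for all $i$ and $l$.

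In round $l$, the robots move one at a time. Robot $i$ selects a slot within $\eta$ of $y_i(t_l)$, choosing one that holds no other robot whenever possible. Let $e=[1.5\delta\;\;1.5\delta]^T$. To travel from slot $z$ to slot $z'$, the robot drives straight to $z+e$, then horizontally and vertically to $z'+e$, and then straight to $z'$. After round $M$, all robots drive to the origin.

## 4 Connectivity and Convergence Analysis

### 4.1 Sufficient Radius

**Lemma 1.** *The reference motion releases at most $s$ links. Every other link always has length at most $2R/3$, and the pairs at distance at most $2R/3$ always form a connected graph.*

**Proof.** Each release deletes at least $n=N/(s+1)$ robots and leaves the root, so there are at most $s$ releases.

A link vector is changed by (5) only when $w$ is the nearest anchor at or above the upper end of the link. It therefore changes at most once, by a vector of length

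$$
\frac{\|c_w-c_{w^-}\|}{L}\le\frac{\|x_w-x_{w^-}\|+\|\xi_w-\xi_{w^-}\|}{L}\le\frac R4+\frac R6 .
$$

Its length thus stays at most $2R/3$. The final scaling of a branch does not lengthen any link, because $y_o=0$.

The deleted robots remain at the origin. After the first pass, some robot of $\mathcal T'$ is within $R/4$ of the origin throughout Step 2, and the pivot is at the origin throughout Step 3. This gives connectivity. ∎

**Lemma 2.** *The offsets can be chosen so that, at all times, every open disk of radius $\sigma/8$ disjoint from the core contains at most $k+2$ reference positions.*

**Proof.** Such a disk contains at most one point of any translate of $\{x_i\}$. This settles Step 2, so consider the drawing in of a branch $\mathcal B$.

Between processing steps, let $a$ be the deepest processed anchor that is an ancestor of $i\in\mathcal B$. The displacements (5) telescope, so $y_i=x_i+c_a$ if $a=o$ or $d(i,a)\ge L$. Otherwise, $y_i$ is a convex combination of $x_i+c_a$ and $x_i+c_{a^-}$. Both points have norm at most $2LR/4+LR/12$, so $y_i$ is in the core. It follows that the whole branch is in the core before and during its final scaling.

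Now suppose that $w$ is being processed. Let $\Lambda(w)$ be the set of anchors $a\ne o$ that are proper ancestors of $w$ and whose child leading to $w$ in the anchor tree is not their last child. Every robot outside the core belongs to one of the following rigid groups:

- the robots that are still at $x_i+c_o$;
- the robots of $D_w$ with $d(i,w)\ge L$, which move together;
- the sets $G_a=\{x_i+c_a:i\in D_a\}$ with $a\in\Lambda(w)$.

Indeed, the robots of $D_w$ with $d(i,w)<L$ stay in the core by the estimate above. If $i\in\mathcal B\setminus D_w$ is outside the core and its deepest processed anchor is $a\ne o$, then $a$ has an unprocessed child other than $w$ in the anchor tree. By the preorder, $a\in\Lambda(w)$.

It remains to ensure that, for each $w$, no open disk of radius $\sigma/8$ meets $k+1$ of the sets $G_a$ with $a\in\Lambda(w)$. List $\Lambda(w)$ from the top as $a_1,a_2,\dots$. Since a largest child is last, $|D_{a_{j+1}}|\le|D_{a_j}|/2$. Hence $|D_{a_j}|\le2n\,2^{-j}$.

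Choose the offsets other than $\xi_o$ independently and uniformly in the disk of radius $LR/12$. If the requirement fails, there are $w$, $a\in\Lambda(w)$ and $i\in D_a$ such that $x_i+c_a$ is within $\sigma/4$ of $k$ sets $G_{a_j}$ with $a_j\ne a$. There are at most $2n^2$ triples $(w,a,i)$. For a fixed triple and given $\xi_a$, the events for different $j$ are independent, with probabilities at most

$$
|D_{a_j}|\,\frac{(\sigma/4)^2}{(LR/12)^2}\le\beta\,2^{-j},\qquad \beta=\frac{18n\sigma^2}{(LR)^2}.
$$

Summation over the gaps between consecutive indices gives

$$
\sum_{1\le j_1<\dots<j_k}2^{-(j_1+\dots+j_k)}=\prod_{j=1}^k\frac1{2^j-1}\le2^{-k(k-1)/2}.
$$

By (4), $\beta\le\frac{9}{32}n^{-2/k}2^{k/2}$. The probability of failure is therefore at most

$$
2n^2\beta^k2^{-k(k-1)/2}\le2\big(9\sqrt2/32\big)^k<1. \qquad ∎
$$

**Theorem 1.** *If $\sigma\ge102\delta$ and*

$$
R_r\ge8\sigma\,n^{1/2+1/k}\,2^{-k/4}+2R,
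$$

*then every deployment admits an $s$-rendezvous that obeys (2) and ends in finite time. Moreover, two robots come within distance $\delta$ only when both are in $\Omega_r$.*

**Proof.** Note that $R_r\ge(L+1)R$. Until the first slots are reached, all distances are at least $\sigma/4-2\eta>\delta$, and all links are shorter than $R$.

Consider the choice made by robot $i$ in round $l$. Any robot $j$ that occupies a candidate slot satisfies $\|y_j(t_l)-y_i(t_l)\|<3\eta=\sigma/8$. If $\|y_i(t_l)\|>LR+3\eta$, Lemma 2 allows at most $k+1$ such robots other than $i$, so some candidate is free. Consequently, only slots of norm at most $LR+4\eta$ are ever shared.

A moving robot stays at least $1.5\delta$ from every slot other than its start and its target. Two robots can therefore come within $\delta$ only when both are within $\delta$ of a shared slot. Both are then in $\Omega_r$, since $4\eta+\delta<R$.

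Throughout round $l$, each robot $i$ is within $\sqrt2(2\eta+1.5\delta)<4\eta<R/6$ of $y_i(t_l)$. By Lemma 1, the unreleased links stay shorter than $R$ and the sensing graph stays connected. The final move takes place within $\eta$ of the origin. ∎

### 4.2 Necessary Radius

The lower bound uses a tree with two scales. At the large scale, branching forces many parts of the tree to be near the region at the same moment. At the small scale, each part is a comb, whose robots cannot spread out and therefore claim a fixed share of the nearby area.

Define the Vicsek trees [16] by $V_0=\{0\}$ and $V_j=V_{j-1}+3^{j-1}\{0,\pm e_1,\pm e_2\}\subset\mathbb Z^2$, with edges between nearest neighbors. Then $V_j$ has $5^j$ vertices. It consists of a central copy of $V_{j-1}$ joined by one edge to each of four outer copies. A vertex set *cuts* an edge if it contains exactly one of its ends.

**Lemma 3** (cf. [8]). *Let $j\ge1$, and let $\emptyset=A_0,A_1,\dots,A_M=V_j$ be vertex sets such that consecutive sets differ in at most one vertex. Then some $A_t$ cuts $j$ pairwise disjoint edges.*

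**Proof.** For $j=1$, take the first nonempty set. For $j\ge2$, fix three outer copies. Let $t_0$ be the last index at which at least two of them are disjoint from $A_t$. Let $t_1$ be the first later index at which at least two of them are contained in $A_t$.

Some copy $B$ is disjoint from $A_{t_0}$ and contained in $A_{t_1}$. By induction, some $A_t$ with $t_0\le t\le t_1$ cuts $j-1$ disjoint edges of $B$. Since $j-1\ge1$, in fact $t_0<t<t_1$. The other two copies are then neither both disjoint from $A_t$ nor both contained in it. Hence $A_t$ also cuts an edge of the connected graph $V_j\setminus B$. ∎

**Theorem 2.** *Let $\delta<\sigma<R$. If*

$$
0<R_r\le\frac\sigma4\sqrt n\;5^{-h/2}-R,
$$

*then there is a deployment that admits no $s$-rendezvous. The same is true after any translation or sufficiently small perturbation of its positions. If $\sigma\ge R/\sqrt2$, the sensing graph of the deployment is itself a tree, so no other spanning tree is available.*

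**Proof.** Let $q=\lceil R/\sigma\rceil-1$, so that $q\sigma<R\le2q\sigma$. Let $b=\lfloor\sqrt n\,5^{-h/2}/(4q)\rfloor$. The hypothesis gives $b\ge1$ and $R_r\le bR$.

*Construction.* Place $s+1$ copies of $V_h$ in a horizontal row with period $3^h$, so that consecutive copies are joined by one edge. Replace each vertex $z$ by the comb

$$
(2b+2)z+\{(\mu,\nu)\in\mathbb Z^2:\ |\mu|,|\nu|\le b,\ \text{and } \mu \text{ is even or } \nu=0\}.
$$

For each edge, add the lattice point midway between the two comb centers. The resulting set $S$ induces a tree in $\mathbb Z^2$.

For each $z\in S$, place $q^2$ robots at $q\sigma z+\sigma J^2$, where $J=\{-\lfloor q/2\rfloor,\dots,\lceil q/2\rceil-1\}$. Link the robot at $q\sigma z$ to the other robots of this block, and to the robot at $q\sigma z'$ for each neighbor $z'$ of $z$ in $S$. The robots occupy distinct points of $\sigma\mathbb Z^2$, and every link has length at most $q\sigma<R$.

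At most $(s+1)5^h(2b+2)^2q^2\le N$ robots have been used. Attach the rest as a straight tail with spacing $q\sigma$ at the right end of the row. If $\sigma\ge R/\sqrt2$, then $q=1$ and the links are the only edges of the sensing graph.

Call the robots that come from one comb a *cell*. A cell has at least $2b^2q^2$ robots, each within $2b+1\le3b$ links of its central robot. The central robots of adjacent cells are $2b+2\le4b$ links apart.

*Obstruction.* Suppose that an $s$-rendezvous exists. One of the $s+1$ copies of $V_h$ keeps all its links, and only this copy is considered. By prefixing a rigid translation to the motion, all robots may be assumed to start at norm greater than $5bR$.

Let $A(t)$ be the set of cells whose central robot has norm at most $5bR$. This set is initially empty and eventually contains every cell. Sample the motion so finely that no robot is displaced by more than $bR$ between consecutive samples. Pass from each sampled set to the next by changing one cell at a time. By Lemma 3, one of the resulting sets cuts $h$ disjoint edges.

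Consider a sampling time adjacent to this set. For each of the $h$ edges, the central robot of the included cell has norm at most $6bR$. The central robot of the excluded cell therefore has norm between $4bR$ and $10bR$, and every robot of that cell has norm between $bR$ and $13bR$.

Thus at least $2hb^2q^2$ robots lie in $\Omega_c$ within distance $13bR$ of the origin. By (3), the disks of radius $\delta/2$ around them are disjoint. Comparing areas gives

$$
2hb^2q^2(\delta/2)^2\le(13.5\,bR)^2\le(27\,bq\sigma)^2 .
$$

Hence $h\le1458\kappa$, which contradicts the definition of $h$.

Finally, a translate or a sufficiently small perturbation can be reached from this deployment by a straight motion that satisfies (3) and keeps every link. It therefore admits no $s$-rendezvous either. ∎

Theorems 1 and 2 prove (1).

**Corollary 1.** *Let $\sigma\ge102\delta$.*

*(i) If $k^2\ge8\log_2n$, then $\frac\sigma4\sqrt n\,5^{-h/2}-R\le R^*\le8\sigma\sqrt n\,2^{-k/8}+2R$.*

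*(ii) The radius $8R$ suffices for every deployment if $n\le2^{k/2-2}$. A radius $AR$ suffices for every deployment only if $n\le16(A+1)^2(R/\sigma)^2\,5^h$.*

**Proof.** In (i), $n^{1/k}\le2^{k/8}$. In the first part of (ii), $n^{1/k}\le\sqrt2$ and $\sqrt n\,2^{-k/4}\le1/2$. The remaining statements restate Theorem 2. ∎

**Remark 1.** Fix $R/\sigma$. For $s=0$, part (ii) places the threshold for a bounded region at $\sigma/\delta\asymp\sqrt{\log N}$. It also gives the cost of rearranging the tree. For $R_r=8R$, any sufficiently large fixed $\kappa$, and $N\to\infty$, the worst-case fraction of links that must be released is $2^{-\Theta(\kappa)}$.

**Remark 2.** Branching is essential to Theorem 2. For a chain, every $\Lambda(w)$ is empty, so the design of Section 3 works with $L=1$ and $R_r=2R$ for every $N$.

**Remark 3.** The controller in [1] switches collision avoidance off for all robots at once, after all of them are inside $\Omega_r$. Theorem 2 covers such schemes. Theorem 1 uses the additional freedom in (3) that robots may overlap as soon as they enter.

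### 4.3 Convergence from Every State

The preceding results concern the existence of a motion from a given deployment. A feedback law must in addition produce motions that depend continuously on the state.

Let $X\subset\mathbb R^{2N}$ be the open set defined by (3). It includes states in which a robot inside $\Omega_r$ overlaps another robot. Let $X_{\rm ch}\subset X$ be the subset on which $\|p_i-p_{i+1}\|<R$ for all $i<N$.

**Definition 2.** A *global law* on $Q\in\{X,X_{\rm ch}\}$ is a continuous map $\Phi:[0,\infty)\times Q\to Q$ such that $\Phi(0,p)=p$ and $\Phi(t,\cdot)\to0$ uniformly on compact sets. A *navigation function* on $X$ (cf. [10]) is a smooth Morse function $\varphi:X\to[0,1)$ whose only local minimum is the origin and whose sublevel sets below level 1 are compact.

Any controller for (2) whose position trajectories stay in $Q$, depend continuously on the initial positions, and converge locally uniformly gives a global law, once the initial headings and controller states are fixed. If a global law exists, every compact subset of $Q$ can be contracted to a point within $Q$.

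For $m\ge2$, put $\rho_m=\delta/(2\sin(\pi/m))$. The circle $\Gamma=\partial\Omega_r$ can hold $m$ robots that are pairwise more than $\delta$ apart exactly when $R_r>\rho_m$.

**Theorem 3.** *(a) If $R_r>\rho_N$, there is a smooth velocity field $\dot p=F(p)$ that leaves $X$ forward invariant and gives $\|p_i(t)\|\le e^{-t}\|p_i(0)\|$. There is also a navigation function on $X$ with no critical point except the origin.*

*(b) If $R_r\le\rho_N$, there is no global law on $X$, and every navigation function on $X$ has at least $2(N-1)!$ saddle points.*

*(c) If $R_r\le\rho_N$ and $R\ge32\delta$, there is no global law on $X_{\rm ch}$.*

**Proof.** In polar coordinates $(r_i,\phi_i)$,

$$
\|p_i-p_j\|^2=(r_i-r_j)^2+4r_ir_j\sin^2\frac{\phi_i-\phi_j}{2}. \tag{6}
$$

*Part (a).* Let $X'$ be defined by (3) with $\ge$ in place of $>$. A *contact* is a pair of robots in $\Omega_c$ at distance exactly $\delta$. Fix $p\in X'$, and let $O$ be the set of robots in $\Omega_c$.

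By (6), a contact subtends an angle smaller than $2\pi/N$. The robots of $O$ leave an angular gap of at least $2\pi/N$, and angles are measured from an end of this gap. Every contact then has $\Delta=|\phi_i-\phi_j|<\pi$.

For $i\in O$, set $\dot r_i=r_i-K$ and $\dot\phi_i=\lambda\phi_i$, with $K>\max_i r_i$. All these radii decrease. For a contact with $\Delta=0$, the derivative of (6) is $2\delta^2$. For a contact with $\Delta>0$, it is $2\lambda r_ir_j\Delta\sin\Delta$ plus terms independent of $\lambda$, and so it is positive for large $\lambda$.

Multiply these velocities by a large constant, extend them as constant vectors, and use $F_i=-p_i$ for $i\notin O$. On a neighborhood of $p$, the resulting field satisfies

$$
\langle F_i,p_i\rangle\le-\|p_i\|^2\ \text{ for all } i,\qquad \langle F_i-F_j,\,p_i-p_j\rangle>0\ \text{ for all contacts}. \tag{7}
$$

These conditions are convex in $F$. A partition of unity therefore gives a smooth field satisfying (7) on a neighborhood of $X'$.

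The first condition in (7) gives the decay estimate and shows that no robot leaves $\Omega_r$. Suppose that a trajectory exists in $X$ only up to a finite time $t^*$. Its set $O$ is constant just before $t^*$, so it stays in a compact subset of $X'$ and extends to $t^*$. A contact then forms at $t^*$, contrary to the second condition.

Wilson's converse Lyapunov theorem [17] provides, on the basin of an asymptotically stable equilibrium, a smooth proper function $U\ge0$ that vanishes only at the equilibrium and has $\dot U<0$ elsewhere. Apply it to $F$ on $X$. Then $E=U+\|p\|^2$ has a single critical point, which is nondegenerate, and $\varphi=E/(1+E)$ is the required function.

*Part (b).* Let $m\ge2$ be the least integer with $R_r\le\rho_m$, so that $m\le N$. Homology has coefficients in $\mathbb Z/2$.

Let $Y$ be the set defined by (3) with $\delta=0$. It is star-shaped and hence contractible. Let $Y_a\subset Y$ be the open subset with at most $a$ robots on $\Gamma$. For $a\ge1$, the set $Z_a=Y_a\setminus Y_{a-1}$ is a closed submanifold of $Y_a$ of codimension $a$. The Thom isomorphism gives

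$$
H_j(Y_a,Y_{a-1})\cong H_{j-a}(Z_a).
$$

Split $Z_a$ according to which $a$ robots lie on $\Gamma$ and which $f$ robots lie strictly outside it. Each piece is a product of three factors. The factor for the robots inside is contractible. The factor for the robots on $\Gamma$ is homotopy equivalent to $(a-1)!$ disjoint circles. The last factor is the space of $f$ distinct labeled points in an annulus, which has Poincaré polynomial $\prod_{i=1}^f(1+it)$ by Arnold's theorem [18].

Consequently, the pair $(Y_a,Y_{a-1})$ has Euler characteristic zero and has homology only in degrees $a,\dots,N+1$. Its homology in degree $N+1$ has dimension

$$
\binom Na(a-1)!\,(N-a)!=N!/a .
$$

Since $Y_N=Y$ is contractible, the exact sequences of the pairs show that no $Y_a$ has homology above degree $N$. They also show that $Y_{m-1}$ is connected with Euler characteristic 1. Because $H_{N+1}(Y_m)=0$, the group $H_{N+1}(Y_m,Y_{m-1})$ injects into $H_N(Y_{m-1})$. The Betti numbers $b_1,\dots,b_N$ of $Y_{m-1}$ have alternating sum zero, so

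$$
b_1+\dots+b_N\ge2b_N\ge2N!/m\ge2(N-1)!. \tag{8}
$$

It remains to compare $Y_{m-1}$ with $X$. Let $W\subset Y_{m-1}$ be the open set on which the robots lying on $\Gamma$ are pairwise more than $\delta$ apart. For $1\le a<m$, the inclusion $W\cap Z_a\to Z_a$ is a homotopy equivalence, since for each cyclic order it restricts the angular gaps to a nonempty convex set. Also $Y_0\subset W$. Naturality of the Thom isomorphism and the five lemma, applied successively to $W\cap Y_a\subset Y_a$, give $H_*(W)\cong H_*(Y_{m-1})$.

For $\lambda\ge1$, let $S_\lambda$ replace each radius $r_i\ge R_r$ by $R_r+\lambda(r_i-R_r)$. By (6), the distance between distinct points of $\Omega_c$ is nondecreasing in $\lambda$, and it is unbounded unless both lie on $\Gamma$. The open sets $S_\lambda^{-1}(X)$ therefore increase to $W$. Each inclusion $X\subset S_\lambda^{-1}(X)$ has homotopy inverse $S_\lambda$. Hence $H_*(X)\cong H_*(W)$, and (8) holds for $X$.

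This excludes a global law. A Morse function with compact sublevel sets has at least $b_j$ critical points of index $j$ [19]. Critical points of index $1,\dots,N$ in dimension $2N$ are saddles, which proves (b).

*Part (c).* With $m$ as above, $\psi(p)=(r_i-R_r)_{i\le m}$ maps $X_{\rm ch}$ into $\mathbb R^m\setminus\{0\}$. A sphere in $X_{\rm ch}$ is constructed whose image under $\psi$ surrounds the origin.

Let $\epsilon=\min\{R_r,\delta\}/2$ and $u_i^\pm=\max\{\pm u_i,0\}$, and define

$$
g(u)=\max\Big\{\frac{\max_iu_i^-}{\epsilon},\ \frac{\min_iu_i^+}{2\delta},\ \frac{\max_{i<m}|u_i^+-u_{i+1}^+|}{2\delta}\Big\}.
$$

This function is continuous, positively homogeneous, and positive for $u\ne0$. Thus $\Sigma=\{g=1\}$ is a sphere that cannot be contracted in $\mathbb R^m\setminus\{0\}$. For $u\in\Sigma$, assign the radii $r_i=R_r+u_i$ for $i\le m$ and $r_i=r_m+5\delta(i-m)$ for $i>m$. The first $m$ radii are positive and at most $R_r+2m\delta$, and consecutive ones differ by at most $3\delta$.

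Let $\alpha=2\pi/(m-1)$. Let $\mathcal C(u)$ consist of the angle vectors $0=\phi_1\le\dots\le\phi_m=\dots=\phi_N\le2\pi$ with increments at most $\alpha$ for which (3) holds. This set is convex, by (6) and the concavity of $\sin(t/2)$ on $[0,2\pi]$. It is nonempty in each of the following two cases.

- Suppose that some $u_i<0$, or that two consecutive $u_i$ differ by $2\delta$. Then two consecutive robots among the first $m$ may share an angle. Give them increment zero, and use increment $\alpha$ elsewhere among the first $m$. Robots of $\Omega_c$ on the same ray have radii more than $\delta$ apart. There are different rays only if $m\ge3$, and robots of $\Omega_c$ on them are more than $\delta$ apart because $R_r>\rho_{m-1}$.
- Otherwise, every $u_i\ge2\delta$. The increments $2\pi/m$ then work, because $R_r+2\delta>\rho_m$. This inequality follows from the minimality of $m$ and from $0\le\rho_j-j\delta/(2\pi)\le\delta/2$.

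Since $X$ is open, an element of $\mathcal C(u)$ remains valid for nearby $u$. A partition of unity gives a continuous choice of angles, and hence a continuous map $P:\Sigma\to X$ with $\psi(P(u))=u$.

As $R_r\le\rho_m\le m\delta/4$, the links among the first $m$ robots have length at most $3\delta+(R_r+2m\delta)\alpha<32\delta$. The other links have length $5\delta$. Thus $P$ takes values in $X_{\rm ch}$. A global law would contract $P$, and composing with $\psi$ would contract $\Sigma$ in $\mathbb R^m\setminus\{0\}$, which is impossible. ∎

## 5 Example

The simulation in [1] uses six robots, a collision radius of $0.4$ m, and $R_r=11.5$ m. Taking $\delta=0.4$ m gives $\rho_6=0.4$ m. Without link constraints, a navigation function free of saddles exists for every $R_r>0.4$ m. For $R_r\le0.4$ m, every navigation function has at least 240 saddles.

The constants in Theorems 1 and 2 are large and have not been optimized. Those theorems describe scaling and give no information for a group of this size.

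## 6 Conclusion

A rendezvous region removes the conflict between meeting and avoiding collisions, but for robots of fixed positive size that keep a spanning tree, its worst-case radius must grow at least as $\sqrt N$. For fixed $R/\sigma$, a bounded region becomes sufficient when the spacing exceeds the clearance by a factor of order $\sqrt{\log N}$. Continuous convergence from every admissible state requires a radius linear in $N$, both without links and for a chain with $R\ge32\delta$.

Two questions remain open. For fixed $\sigma/\delta\ge102$, the bounds in (1) differ by a factor $n^{O(1/\kappa)}$. It is also unknown whether the radius in Theorem 1 can be attained with the local, communication-free feedback considered in [1].
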